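# Importance Sampling without a Probability Floor: Tight Convergence Rates for Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers save memory by keeping their states in a rank-$r$ subspace that is refreshed periodically. SARA draws this subspace from the singular vectors of a mini-batch gradient. Its known bound on the mean squared gradient is $O(\delta^{-2.5}T^{-1}+\delta^{-1.75}T^{-1/2})$, where $\delta$ is the smallest inclusion probability met during training. This number can be zero.

For the same algorithm, we improve the bound to $O(\delta^{-1}T^{-1}+\delta^{-1}T^{-1/2})$. We also prove that SARA converges when $\delta=0$, at a rate $O(T^{-1/4})$ that depends on nuclear norms instead of the layer width. Both rates are tight for step sizes up to $\beta/L$, where $\beta$ is the momentum weight and $L$ the smoothness constant. For long refresh periods, a defensive version of SARA is minimax optimal among all rules that choose a left subspace from one mini-batch gradient. Under bounded noise, a coin toss between left and right singular vectors beats all such rules and attains the width-free rate $O(T^{-1/3})$.

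## 1 Introduction

Optimizer states take up much of the memory used to pretrain a large language model. GaLore [1] shrinks them by projecting each $m\times n$ gradient onto its $r$ leading singular vectors, which are recomputed every $\tau$ steps. He et al. [2] showed that noise can take over these directions and prevent convergence. Their remedy, GoLore, uses a uniformly random subspace and ignores the gradient.

Zhang et al. [3] proposed an intermediate rule, SARA, which samples singular vectors with weights proportional to the singular values. Their convergence theorem assumes that every singular vector is always included with probability at least $\delta$. Since $\delta\le r/m$, the theorem never favors SARA over GoLore. It also becomes vacuous as the smallest singular value tends to zero. This leaves a basic question open:

> *Does importance sampling converge by itself, and can it be provably better than a random subspace?*

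We answer both parts affirmatively. Write

$$
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^{(t)})\|^2,
\qquad
\mathcal E=\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{T}} .
$$

Here $\mathcal E$ is the rate of full-rank SGD with smoothness $L$, initial gap $\Delta$ and noise variance $\sigma^2$. Our bounds use two more parameters, $\kappa$ and $\nu$, defined in Section 3.3. If gradients and noise have rank $O(\rho)$ with $\rho\ge r$, then $\kappa=O(\rho/r)$ and $\nu^2=O(\rho\sigma^2/r)$. One can always take $\rho=m$.

| Subspace rule | Bound on $\mathcal G_T$, up to a constant |
|---|---|
| GoLore [2] | $(m/r)^{2.5}L\Delta/T+(m/r)^{1.75}\sqrt{L\Delta\sigma^2/T}$ |
| SARA [3] | $\delta^{-2.5}L\Delta/T+\delta^{-1.75}\sqrt{L\Delta\sigma^2/T}$ |
| SARA (Theorem 3.5) | $\min\{\mathcal E/\delta,\ \kappa\mathcal E+\nu\sqrt{\mathcal E}\}$ |
| Defensive SARA (Theorem 3.5) | $\min\{(m/r)\mathcal E,\ \kappa\mathcal E+\nu\sqrt{\mathcal E}\}$ |
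| Two-sided SARA, bounded noise (Theorem 3.7) | $\sqrt r\,\kappa\mathcal E+(r\kappa\nu^2\mathcal E^2)^{1/3}$ |

Our contributions are the following.

- We reduce both powers of $1/\delta$ in the main theorem of [3] to one, and prove a second bound that involves neither $\delta$ nor $m$. One choice of hyperparameters gives both. Bounded variance replaces bounded noise.
- We prove matching lower bounds for SARA with additive i.i.d. noise. For fixed $m\ge3r$, its worst-case rate is $\Theta(T^{-1/4})$.
- We prove a lower bound for every rule that chooses a left subspace from the current mini-batch gradient. Defensive SARA matches it, and GoLore does not.
- We show that randomizing the side of the projection improves the width-free rate to $T^{-1/3}$, with the same SVD and the same memory.

**Roadmap.** Section 2 fixes the notation and the update rule. Section 3 describes the samplers and states the upper bounds. Section 4 states the lower bounds. Section 5 reviews related work, and Section 6 concludes. The proofs are in Appendices A and B.

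## 2 Preliminaries

This section introduces the norms and the optimizer that we analyze. The parameter is $x=(x_1,\dots,x_N)$, where $x_l\in\mathbb R^{m\times n_l}$ and $1\le r\le m\le n_l$.

**Norms.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_*$ for the nuclear norm. For $A=(A_1,\dots,A_N)$, define

$$
\|A\|_{[r]}^2=\sum_{l=1}^N\Big[\Big(1-\frac1r\Big)\|A_l\|^2+\frac1r\|A_l\|_*^2\Big].
$$

This is a norm, and we use the same symbol for a single layer. If every $A_l$ has rank at most $\rho$, then

$$
\|A\|^2\le\|A\|_{[r]}^2\le(1+\rho/r)\|A\|^2. \tag{1}
$$

**Update Rule of Low-Rank MSGD.** Let $G^{(t)}$ be the mini-batch gradient at $x^{(t)}$. At each *refresh time* $t\in\{0,\tau,2\tau,\dots\}$, a rule selects matrices $P_l\in\mathbb R^{m\times r}$ with orthonormal columns. They define the orthogonal projector $\Pi^{(t)}:(A_l)_l\mapsto(P_lP_l^\top A_l)_l$. At other times, $\Pi^{(t)}=\Pi^{(t-1)}$. Momentum SGD with momentum re-projection [2, 3] is

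$$
M^{(t)}=\Pi^{(t)}\big(\gamma M^{(t-1)}+\beta G^{(t)}\big),\qquad
x^{(t+1)}=x^{(t)}-\eta M^{(t)}, \tag{2}
$$

where $M^{(-1)}=0$, $\beta\in(0,1]$ and $\gamma=1-\beta$. Only $P_l$ and $P_l^\top M_l^{(t)}$ are stored.

## 3 Methodology

This section explains why $\delta$ does not measure progress (Section 3.1), defines the samplers (Section 3.2), and gives their guarantees (Section 3.3).

### 3.1 Vanishing Inclusion Probabilities

If a mini-batch gradient has rank at least $r$ and less than $m$, SARA never samples its null directions. Then $\delta=0$, but progress is still possible.

For example, let $r=1$, let the true gradient be $g=\epsilon e_1e_1^\top$, and let $G=(\epsilon e_1\pm\sigma e_2)e_1^\top$. The sampled direction is mostly noise, yet

$$
\|\Pi g\|^2=\frac{\epsilon^4}{\epsilon^2+\sigma^2}>0 .
$$

Unbiasedness forces the singular vectors of $G$ to correlate with $g$. Lemma 3.3 makes this quantitative for every noise distribution, and it is an equality in this example.

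### 3.2 SARA and Two Variants

At a refresh time, compute an SVD $G_l^{(t)}=\sum_{i=1}^mS_iu_iv_i^\top$ in each layer.

**SARA [3].** Set $\omega_i=S_i/\sum_jS_j$, or $\omega_i=1/m$ if $G_l^{(t)}=0$. Draw $r$ indices one at a time without replacement, with probabilities proportional to the remaining weights. If all remaining weights vanish, draw uniformly. The selected $u_i$ form $P_l$. We write $p_i$ for the probability, given $G_l^{(t)}$, that $i$ is selected.

**Defensive SARA.** Replace $\omega_i$ by $\omega_i/2+1/(2m)$. This is the defensive mixture of Hesterberg [4].

**Two-sided SARA.** Draw the indices as in SARA and toss a fair coin. On heads, project the layer by $A\mapsto P_lP_l^\top A$. On tails, use $A\mapsto AV_lV_l^\top$, where the selected $v_i$ form $V_l$. In both cases the state has $r(m+n_l)$ entries.

### 3.3 Provable Convergence without a Probability Floor

Let $\mathcal F_t$ be the history just before $G^{(t)}$ is drawn, and let $\xi^{(t)}=G^{(t)}-\nabla f(x^{(t)})$.

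**Assumption 3.1 (Smoothness).** For some $L,\Delta>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, and $f(x^{(0)})-\inf f\le\Delta$.

This is the condition of [2]. The paper [3] states smoothness layer by layer, but its Lemma A.4 uses the joint form above.

**Assumption 3.2 (Centered noise with bounded variance).** $\mathbb E[\xi^{(t)}\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi^{(t)}\|^2\mid\mathcal F_t]\le\sigma^2$.

Let $\kappa\ge1$ and $\nu\ge0$ be any constants such that, for all $x$ and $t$,

$$
\|\nabla f(x)\|_{[r]}^2\le\kappa\|\nabla f(x)\|^2,\qquad
\mathbb E\big[\|\xi^{(t)}\|_{[r]}^2\mid\mathcal F_t\big]\le\nu^2. \tag{3}
$$

This adds no assumption, since (1) allows $\kappa=2m/r$ and $\nu^2=2m\sigma^2/r$. Let $\delta\ge0$ be any almost sure lower bound on all the inclusion probabilities, with the convention $\mathcal E/0=\infty$.

The first lemma bounds how much of the true gradient the sampled subspace captures.

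**Lemma 3.3 (Captured gradient, see Appendix A.1 for proof).** Under Assumption 3.2, let $t$ be a refresh time and $g=\nabla f(x^{(t)})$. Then SARA satisfies

$$
\mathbb E\big[\|\Pi^{(t)}g\|^2\mid\mathcal F_t\big]\cdot
\mathbb E\big[\|G^{(t)}\|_{[r]}^2\mid\mathcal F_t\big]\ \ge\ \|g\|^4 .
$$

The second lemma shows that the captured part converges at the full-rank rate, whatever the rule.

**Lemma 3.4 (Descent in the subspace, see Appendix A.2 for proof).** Let Assumptions 3.1–3.2 hold. At each refresh time, let $\Pi^{(t)}$ be any orthogonal projector determined by $\mathcal F_t$, $G^{(t)}$ and fresh randomness. Suppose $\beta\tau\ge10$, $L\eta\tau\le1/10$ and $\tau\le T$. Put

$$
K=\lceil T/\tau\rceil,\qquad g_k=\nabla f(x^{(k\tau)}),\qquad B=\frac{3\Delta}{\eta T}+\frac{7\sigma^2}{\tau}.
$$

Then

$$
\frac1K\sum_{k<K}\mathbb E\|\Pi^{(k\tau)}g_k\|^2\le B,
\qquad
\mathcal G_T\le\frac4K\sum_{k<K}\mathbb E\|g_k\|^2+4B .
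$$

Together they give our main result.

**Theorem 3.5 (Convergence of low-rank MSGD with SARA, see Appendix A.3 for proof).** Let Assumptions 3.1–3.2 hold and let $T\ge\max\{10,\sigma^2/(L\Delta)\}$. Choose

$$
\tau=\max\Big\{10,\Big\lceil\sqrt{\sigma^2T/(L\Delta)}\Big\rceil\Big\},\qquad
\eta=\frac1{10L\tau},\qquad \frac{10}\tau\le\beta\le1. \tag{4}
$$

Then SARA satisfies, with an absolute constant,

$$
\mathcal G_T=O\Big(\min\Big\{\frac{\mathcal E}{\delta},\ \kappa\mathcal E+\nu\sqrt{\mathcal E}\Big\}\Big).
$$

Defensive SARA satisfies the same bound with $\delta$ replaced by $r/m$.

For comparison, we restate the earlier guarantee.

**Theorem 3.6 (Theorem 3.4 of [3]).** Suppose also that $\delta>0$ and that $\|\xi_l^{(t)}\|\le\sigma_l$ almost surely, where $\sum_l\sigma_l^2=\sigma^2$. If $T\ge2+128/(3\delta)+(128\sigma)^2/(9\sqrt\delta L\Delta)$, then SARA with hyperparameters depending on $\delta$ satisfies

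$$
\mathcal G_T=O\Big(\frac{L\Delta}{\delta^{2.5}T}+\sqrt{\frac{L\Delta\sigma^2}{\delta^{3.5}T}}\Big).
$$

The first bound in Theorem 3.5 improves these two terms by the factors $\delta^{-3/2}$ and $\delta^{-3/4}$. The second bound gives convergence on every problem satisfying Assumptions 3.1–3.2. The choice (4) needs no knowledge of $\delta$, $\kappa$ or $\nu$, and it allows a constant momentum parameter.

Under bounded noise, the coin toss improves the exponent of $T$ in the second bound.

**Theorem 3.7 (Two-sided SARA, see Appendix A.4 for proof).** In the setting of Theorem 3.5, suppose that at each time $t$ there are $\mathcal F_t$-measurable numbers $\nu_l$ with $\sum_l\nu_l^2\le\nu^2$ and $\|\xi_l^{(t)}\|_{[r]}\le\nu_l$ almost surely. Then two-sided SARA satisfies

$$
\mathcal G_T=O\big(\sqrt r\,\kappa\mathcal E+(r\kappa\nu^2\mathcal E^2)^{1/3}\big).
$$

The noise assumption of Theorem 3.6 implies this one with $\nu^2=2m\sigma^2/r$.

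## 4 Lower Bounds

This section shows that Theorem 3.5 is tight, first for SARA (Section 4.1) and then over all one-sided rules (Section 4.2).

Fix $L,\Delta,\sigma>0$. For an integer $\rho$ with $r\le\rho\le m/3$, let $\mathcal P_\rho$ be the class of problems that satisfy Assumptions 3.1–3.2 and (3) with

$$
\kappa=2\rho/r,\qquad \nu^2=3\rho\sigma^2/r .
$$

Below, $c>0$ is an absolute constant. The hard problem may depend on $T$ and on the hyperparameters.

### 4.1 Tightness for SARA

**Theorem 4.1 (see Appendix B.2 for proof).** Consider either of the following cases.

- **(a)** $2\le r<m$, $0<\delta\le r/(2m)$, and $\Gamma=\mathcal E/\delta$.
- **(b)** $r\le\rho\le m/3$, and $\Gamma=\nu\sqrt{\mathcal E}$.

There is a $T_0$ such that, for all $T\ge T_0$, $\tau\ge1$, $\beta\in(0,1]$ and $0<\eta\le\beta/L$, some two-layer problem makes SARA satisfy

$$
\mathbb P\Big[\min_{t<T}\|\nabla f(x^{(t)})\|^2\ge c\,\Gamma\Big]\ge\frac12 .
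$$

The problem satisfies Assumptions 3.1–3.2, and its noise is additive, i.i.d. and bounded. In case (a), all inclusion probabilities are at least $\delta$. In case (b), the problem lies in $\mathcal P_\rho$.

This range of step sizes contains both (4) and the choice made in [3]. For $m\ge3r$, take $\rho=\lfloor m/3\rfloor$. For large $T$, the worst-case rate of SARA under Assumptions 3.1–3.2, tuned optimally in this range, is then

$$
\Theta\Big(\sigma\sqrt{m/r}\,\big(L\Delta\sigma^2/T\big)^{1/4}\Big).
$$

### 4.2 Optimality among One-Sided Rules

A *one-sided rule* is any measurable procedure that maps $G_l^{(t)}$ and fresh randomness to $P_l$, in the same way at every refresh. GaLore, GoLore, SARA and defensive SARA are examples.

**Theorem 4.2 (see Appendix B.3 for proof).** There is a $T_0$, depending only on $L,\Delta,\sigma$ and $\rho/r$, with the following property. Let $T\ge T_0$, $0<\eta\le\beta/L$ and $\tau\ge\max\{10/\beta,\ \sigma/\sqrt{\mathcal E}\}$. For every one-sided rule, some problem in $\mathcal P_\rho$ gives

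$$
\mathbb P\Big[\min_{t<T}\|\nabla f(x^{(t)})\|^2\ge
c\min\Big\{\frac mr\mathcal E,\ \nu\sqrt{\mathcal E}\Big\}\Big]\ge\frac12 .
$$

For GoLore, $\nu\sqrt{\mathcal E}$ can be replaced by $L\Delta$. The hard problems satisfy the noise condition of Theorem 3.7.

The choice (4) meets these conditions, because it gives $\tau\ge\max\{1,\sigma^2/\mathcal E\}$. Also, $\kappa\mathcal E\le\nu\sqrt{\mathcal E}$ for large $T$. Hence defensive SARA is minimax optimal in this class, for every $m$.

In the worst case over $m$, the rules separate. GoLore has no vanishing bound, the best one-sided rate is $\Theta(T^{-1/4})$, and two-sided SARA achieves $O(T^{-1/3})$.

## 5 Related Work

**Subspace Selection with Coverage.** The analyses in [2, 3] require every direction to be covered with some fixed probability. DRAM [5] obtains such coverage by adding random directions to the leading ones. For Muon updates, it bounds the unsquared nuclear norm of the gradient with a factor inverse to the coverage. Coverage is at most $r/m$, so all these bounds grow with the width. We know of no earlier convergence proof for SARA without a coverage assumption.

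**Unbiased Spectral Sampling.** ATOMO [6] and PLUMAGE [7] divide each sampled singular component by $p_i$, and choose $p_i$ to minimize $\sum_iS_i^2/p_i$. The same sum appears in our proof of Lemma 3.3. There it controls a different object: the overlap of the true gradient with an unweighted projector, which is then reused on later mini-batches.

**Full-Rank Corrections.** SMRC [8] and PreFira [9] also step along the gradient component outside the subspace, and they converge for general projectors. Their steps have full rank. They are therefore outside the model (2), and our lower bounds do not apply to them.

**Proof Techniques.** Treating several steps as one perturbed gradient step is familiar from analyses of local SGD, such as [10]. Our lower bounds adapt an idea of Drori and Shamir [11]: noise in fresh coordinates can raise the objective while the gradient stays large. Lemma B.1 is a form of Lasry–Lions regularization [12].

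## 6 Conclusion

SARA converges with no lower bound on its sampling probabilities. Its rate is $O(\min\{\mathcal E/\delta,\ \kappa\mathcal E+\nu\sqrt{\mathcal E}\})$, and both branches are tight for large $T$. Mixing in uniform weights makes it optimal among one-sided rules with long refresh periods. Choosing the side at random gives a faster width-free rate than any of those rules.

# Appendix

## A Proof Details for the Upper Bounds

### A.1 Proof of Lemma 3.3

An index $i$ that has not yet been drawn is drawn next with probability at least $\omega_i$. Thus $1-p_i\le(1-\omega_i)^r$. For $\omega_i<1$, Bernoulli's inequality gives $(1-\omega_i)^{-r}\ge1+r\omega_i/(1-\omega_i)$. Hence, for every $\omega_i\in(0,1]$,

$$
\frac1{p_i}\le1-\frac1r+\frac1{r\omega_i}. \tag{5}
$$

For SARA and $S_i>0$, this says $S_i/p_i\le(1-1/r)S_i+\|G_l\|_*/r$. Therefore

$$
\sum_{i:S_i>0}\frac{S_i^2}{p_i}\le\|G_l\|_{[r]}^2,
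\qquad
\max_{i:S_i>0}\frac{S_i}{p_i}\le\|G_l\|_{[r]} . \tag{6}
$$

The second inequality uses $S_i\le\|G_l\|$ and convexity of the square.

Condition on $\mathcal F_t$, and suppress the layer index on $S_i,u_i,v_i,p_i$. We have

$$
\mathbb E[\|\Pi g\|^2\mid G]=\sum_{l,i}p_i\|g_l^\top u_i\|^2. \tag{7}
$$

By Cauchy–Schwarz and (6),

$$
\langle G,g\rangle=\sum_{l,i}S_i\,u_i^\top g_lv_i
\le\sum_{l,i}S_i\|g_l^\top u_i\|
\le\big(\mathbb E[\|\Pi g\|^2\mid G]\big)^{1/2}\|G\|_{[r]} .
$$

The left side has mean $\|g\|^2$. Taking expectations and applying Cauchy–Schwarz again proves the lemma. ∎

### A.2 Proof of Lemma 3.4

For the analysis, continue the run to time $K\tau$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. All second moments below are finite, by induction on $t$.

**One period.** Fix a period $k$ and index its steps by $j=0,\dots,\tau-1$. Let $\Pi$ be its projector and $M_{-1}$ the incoming momentum. Write $G_i=g_k+e_i+\xi_i$, where $\|e_i\|\le L\|x_i-x_0\|$. Put $a_j=\gamma+\dots+\gamma^j\le1/\beta\le\tau/10$. Unrolling (2) gives

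$$
M_{\tau-1}=\Pi\Big[\gamma^\tau M_{-1}+\beta\sum_{i<\tau}\gamma^{\tau-1-i}G_i\Big],
$$

$$
x_j-x_0=-\eta\,\Pi\Big[a_jM_{-1}+\sum_{i<j}(1-\gamma^{j-i})G_i\Big]\qquad(0\le j\le\tau).
$$

In particular, $x_\tau-x_0=-\eta\tau(\Pi g_k+\zeta_k)$, where

$$
\zeta_k=\frac1\tau\Pi\Big[a_\tau(M_{-1}-g_k)+\sum_{i<\tau}(1-\gamma^{\tau-i})(e_i+\xi_i)\Big].
$$

The projector may depend on $\xi_0$. However, it is a single contraction for the whole period. So for deterministic weights $w_i$,

$$
\Big|\Pi\sum_iw_i\xi_i\Big|_2\le\Big|\sum_iw_i\xi_i\Big|_2\le\sigma\Big(\sum_iw_i^2\Big)^{1/2}.
$$

Define $s=\sigma/\sqrt\tau$ and

$$
H_k=|\Pi g_k|_2,\quad Q_k=\frac{|M_{-1}|_2}{\beta\tau},\quad
D_k=L\max_{j\le\tau}|x_j-x_0|_2,\quad E_k=|\zeta_k|_2 .
$$

We have $L\eta\tau\le1/10$, $\gamma^\tau\le e^{-10}\le1/11$ and $\beta^2\sum_i\gamma^{2i}\le\beta$. The three formulas above then give

$$
\begin{aligned}
Q_{k+1}&\le Q_k/11+(H_k+D_k)/10+s/3,\\
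D_k&\le(Q_k+H_k+D_k+s)/10,\\
E_k&\le Q_k+H_k/10+D_k+s .
\end{aligned}
$$

**Averaging over periods.** Let $H,Q,D,E$ be the root mean squares of these sequences over $k<K$. Since $Q_0=0$, Minkowski's inequality shows that the same three inequalities hold for $H,Q,D,E$. The second gives $D\le(Q+H+s)/9$. Substituting this into the first yields

$$
Q\le H/8+0.4s,\qquad D\le H/8+0.2s,\qquad E\le0.35H+1.6s .
$$

In particular, $E^2\le H^2/4+5.12s^2$.

**Descent.** The vector $v=\Pi g_k+\zeta_k$ lies in the range of $\Pi$. By smoothness and $L\eta\tau\le1$,

$$
f(x_\tau)-f(x_0)\le-\eta\tau\Big(\langle\Pi g_k,v\rangle-\frac12\|v\|^2\Big)
=-\frac{\eta\tau}2\big(\|\Pi g_k\|^2-\|\zeta_k\|^2\big).
$$

Taking expectations and summing gives $H^2-E^2\le2\Delta/(\eta\tau K)$. Hence

$$
H^2\le\frac43\Big(\frac{2\Delta}{\eta T}+5.12s^2\Big)\le B,
$$

which is the first claim. It also gives $D^2\le B$.

For $t$ in period $k$, we have $\mathbb E\|\nabla f(x^{(t)})\|^2\le2\mathbb E\|g_k\|^2+2D_k^2$. The second claim follows because $K\tau\le2T$. ∎

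### A.3 Proof of Theorem 3.5

The choice (4) satisfies the hypotheses of Lemma 3.4 and gives $B\le300\mathcal E$. Let $C_k=\mathbb E[\|\Pi^{(k\tau)}g_k\|^2\mid\mathcal F_{k\tau}]$. By that lemma, the average of $\mathbb EC_k$ is at most $B$, and it suffices to bound the average of $\mathbb E\|g_k\|^2$.

Equation (7) gives $\delta\|g_k\|^2\le C_k$, as in Lemma 3.3 of [3]. This proves the first bound.

Lemma 3.3 and (3) give $\|g_k\|^2\le\sqrt{C_k}\,(\sqrt\kappa\|g_k\|+\nu)$. By Young's inequality,

$$
\|g_k\|^2\le\kappa C_k+2\nu\sqrt{C_k}. \tag{8}
$$

By Jensen's inequality, the average of $\mathbb E\|g_k\|^2$ is at most $\kappa B+2\nu\sqrt B$. This proves the second bound.

For defensive SARA, (5) gives $1/p_i\le1+2m/r\le3m/r$. It also gives (6) with an extra factor of $2$, so (8) holds with $2C_k$ in place of $C_k$. Both bounds follow as before. ∎

### A.4 Proof of Theorem 3.7

Condition on the history at a refresh time. Let $g$ be the true gradient, let $C_l$ be the expected squared norm of layer $l$ of $\Pi g$, and let $C=\sum_lC_l$.

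Take an SVD $g_l=U\Sigma V^\top$ and put $\hat g_l=U\Sigma^2V^\top$. For unit vectors $u,v$,

$$
|u^\top\hat g_lv|\le\|g_l^\top u\|\,\|g_lv\|\le\tfrac12\big(\|g_l^\top u\|^2+\|g_lv\|^2\big).
$$

The second inequality in (6) now gives

$$
\langle G_l,\hat g_l\rangle\le\big(\|g_l\|_{[r]}+\nu_l\big)
\sum_i\frac{p_i}2\big(\|g_l^\top u_i\|^2+\|g_lv_i\|^2\big).
$$

The last sum has mean $C_l$. Hence $\operatorname{tr}\Sigma^3\le(\|g_l\|_{[r]}+\nu_l)C_l$.

We also have $\|g_l\|^4\le\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^3$ and $\operatorname{tr}\Sigma\le\sqrt r\|g_l\|_{[r]}$. Therefore

$$
\|g_l\|^2\le r^{1/4}C_l^{1/2}\big(\|g_l\|_{[r]}^2+\nu_l\|g_l\|_{[r]}\big)^{1/2}.
$$

Sum over $l$, and apply Cauchy–Schwarz and (3):

$$
\|g\|^4\le\sqrt r\,C\big(\kappa\|g\|^2+\nu\sqrt\kappa\|g\|\big).
$$

One of the two terms on the right is at least half of the left side. Thus

$$
\|g\|^2\le2\sqrt r\,\kappa C+(4r\kappa\nu^2C^2)^{1/3}.
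$$

The right side is increasing and concave in $C$. Lemma 3.4 and Jensen's inequality finish the proof. ∎

## B Proof Details for the Lower Bounds

The hard problems have two parts. In the first layer, the gradient is a constant $g$ that the rule captures poorly. In the other layers, noise raises the objective and offsets the progress made along $g$.

Throughout, $L\eta\le\beta$. Every use of "for large $T$" is uniform in $(\eta,\beta,\tau)$.

### B.1 The Common Construction

**Lemma B.1 (Truncation).** Let $F$ be $\lambda$-smooth. There is a $2\lambda$-smooth $f\ge0$ such that $f(x)=F(x)$ and $\nabla f(x)=\nabla F(x)$ whenever $F(x)\ge\|\nabla F(x)\|^2/(4\lambda)$. Moreover, for every $v$,

$$
\sup_x|f(x+v)-f(x)|\le\sup_x|F(x+v)-F(x)| .
$$

*Proof.* Define

$$
F^\sharp(y)=\max_z\{F(y+z)-\lambda\|z\|^2\},\quad
\phi=\max\{F^\sharp,0\},\quad
f(x)=\min_z\{\phi(x-z)+\lambda\|z\|^2\}.
$$

Each operation preserves uniform bounds on increments, and $f\ge\max\{F,0\}$.

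The function $\phi+\frac\lambda2\|\cdot\|^2$ is a supremum of convex functions. So $\chi=\phi+\lambda\|\cdot\|^2$ is $\lambda$-strongly convex. We have $f(x)=\lambda\|x\|^2-\chi^*(2\lambda x)$, and the subtracted function is convex and $4\lambda$-smooth. Hence $f$ is $2\lambda$-smooth.

Given $x$, put $z=\nabla F(x)/(2\lambda)$. This $z$ is a stationary point of the concave problem that defines $F^\sharp(x-z)$. Thus $F^\sharp(x-z)=F(x)-\|\nabla F(x)\|^2/(4\lambda)$. If this is nonnegative, then $f(x)\le F(x)$. In that case $x$ minimizes $f-F\ge0$, so the values and gradients agree. ∎

**The objective.** Set $\lambda=L/2$ and $w=\eta\sigma/16$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(z)=\lambda\max\{0,\min\{z,w-z\}\}$. On $[w,\infty)$ it equals

$$
h=\lambda w^2/4=L\eta^2\sigma^2/2048 .
$$

Outside the first layer we will choose disjoint groups of coordinates $z_J$, called *cells*. Let $g\in\mathbb R^{m\times m}$ satisfy $\|g\|^2=\epsilon^2\le L\Delta$. Define

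$$
F(x)=\Delta+\langle g,x_1\rangle+R(x),\qquad R(x)=\sum_J\psi(\|z_J\|),\qquad x^{(0)}=0 .
$$

The function $R$ is $\lambda$-smooth, because $\psi'$ is $\lambda$-Lipschitz and $0\le\psi'(z)\le\lambda z$. Since $R\ge0$, we also have $\|\nabla R\|^2\le LR$.

Let $f$ be given by Lemma B.1. It is $L$-smooth and nonnegative, with $f(0)=\Delta$. By the last part of that lemma, $\nabla_1f$ is always a multiple of $g$ of norm at most $\epsilon$, and the rest of $\nabla f$ is supported on the cells.

We analyze the run on $F$ and then transfer it to $f$.

**Kicks.** A *kick* adds noise $\pm(\sigma/2)u$ to a cell at rest at the origin, where $u$ is a unit vector and the sign is fair. Put $j_0=\lceil1/(4\beta)\rceil\le2/\beta$.

**Lemma B.2 (Effect of a kick).** Suppose a kicked cell receives no further noise. As long as the projectors act as the identity on its direction of motion, it moves outward along a ray. Its norm is at least $w$ from step $j_0$ after the kick onward.

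*Proof.* Let $z_j$ be its position on the ray after $j$ steps, and let $v_j=z_j-z_{j-1}$. Then

$$
v_1=\eta\beta\sigma/2,\qquad v_{j+1}=\gamma v_j-\eta\beta\psi'(z_j).
$$

Also, $0\le\eta\beta\psi'\le v_1L\eta/32\le\beta v_1$. By induction, for $j\le j_0$,

$$
v_1\ge v_j\ge v_1\big(1-2\beta(j-1)\big)\ge v_1/2 .
$$

So $z_{j_0}\ge j_0v_1/2\ge w$. From then on, $\psi'=0$ and $v_{j+1}=\gamma v_j\ge0$. ∎

**Transfer to $f$.** Define

$$
X_t=-\langle g,x_1^{(t)}\rangle,\qquad \mu=\min\{h,L\eta\Delta/2\},\qquad d=\mu+\Delta/T .
$$

For large $T$,

$$
\eta\mathcal E\le50d,\qquad \eta^2\le c_1d, \tag{9}
$$

where $c_1$ depends only on $L,\Delta,\sigma$. For the first inequality, use $d\ge2\sqrt{h\Delta/T}$ and $\mathcal E\le2\sqrt{L\Delta\sigma^2/T}$ when $\mu=h$, and use $\mathcal E\le L\Delta$ otherwise. The second follows from $L\eta\le1$.

**Lemma B.3 (Transfer).** Suppose the run on $F$ satisfies

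$$
R(x^{(t)})\ge h(t-j_0)/3\quad\text{and}\quad X_t\le(\Delta+dt)/6
\qquad\text{for all }t<T. \tag{10}
$$

Then the run on $f$ with the same randomness has $\|\nabla f(x^{(t)})\|\ge\epsilon$ for all $t<T$.

*Proof.* Since $R\ge0$, $\mu\le h$ and $\mu j_0\le\Delta$, we have $R(x^{(t)})\ge(\mu t-\Delta)/3$. Also, $X_t\le(2\Delta+\mu t)/6$. So at $x^{(t)}$,

$$
F-\frac{\|\nabla F\|^2}{2L}\ge\Delta-X_t+\frac R2-\frac{\epsilon^2}{2L}\ge0 .
$$

By Lemma B.1 and induction, the two runs coincide and $\nabla_1f(x^{(t)})=g$. ∎

**The captured gradient.** Put $H^2=10^{-6}\mathcal E$. In each construction, the first-layer projectors in the run on $F$ are i.i.d. across periods, with $\mathbb E\|\Pi g\|^2\le H^2$.

We use Doob's maximal inequality for reverse martingales in the following form. The running averages of nonnegative i.i.d. variables with mean at most $H^2$ ever exceed $4H^2$ with probability at most $1/4$. Interpolating linearly within periods, we find that the event

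$$
\mathcal A=\Big\{\sum_{i<t}\|\Pi^{(i)}g\|^2\le4H^2t\ \text{ for all }t\Big\}
$$

has probability at least $3/4$. From now on, $G$, $M$ and $\Pi$ refer to the first layer.

### B.2 Proof of Theorem 4.1

**Second layer.** Take $n_2=\max\{m,10T^2\}$. The cells are the entries of the first row. The noise is $\pm(\sigma/2)e_1e_J^\top$, with a fair sign and $J$ uniform in $[n_2]$.

With probability at least $19/20$, the $T$ indices $J$ are distinct. On this event, each mini-batch gradient in the layer is nonzero and supported on the first row, so SARA always selects $e_1$. Lemma B.2 then gives the first half of (10).

**First layer.** We construct a law for $G$ with $\mathbb EG=g$ and $\|G\|\le\sqrt2\sigma/4$, and use i.i.d. copies of $G-g$ as noise. When $\Pi$ is drawn from $G$, the law will satisfy

$$
\mathbb E[\Pi g]=\pi g,\qquad \pi\le3/4,\qquad
\mathbb E\langle\Pi g,G\rangle\le\pi\epsilon^2=H^2. \tag{11}
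$$

In both cases $\epsilon\to0$ as $T\to\infty$, so $\|G-g\|\le\sigma/2$ for large $T$. Let $\zeta$ be a fair sign.

*Case (a).* Consider the weights $(\vartheta,1,\dots,1)$. The inclusion probability of the first index is continuous in $\vartheta$, and goes from $0$ at $\vartheta=0$ to $r/m$ at $\vartheta=1$. Choose $\vartheta\in(0,1)$ so that it equals $\pi=3\delta/2$. Set

$$
\epsilon^2=H^2/\pi,\qquad s=\frac{\sigma}{4\sqrt m},\qquad
g=\epsilon e_1e_1^\top,\qquad G=s\operatorname{diag}(\vartheta\zeta',\zeta,\dots,\zeta).
$$

Here $\zeta'$ is a sign with mean $\epsilon/(\vartheta s)$, which is possible for large $T$. Independently of $G$, we have $\Pi g=g$ with probability $\pi$ and $\Pi g=0$ otherwise. This gives (11).

It remains to check the inclusion probabilities on $f$. Replacing $g$ by $\nabla_1f$ changes only the first diagonal entry, by at most $2\epsilon$. For large $T$, its inclusion probability therefore stays in $[\delta,2\delta]$, and the others are at least $r/m$. In the second layer, all inclusion probabilities are at least $(r-1)/(m-1)\ge\delta$.

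*Case (b).* Set

$$
s=\frac{\sigma}{4\sqrt\rho},\qquad \alpha=\frac{4\epsilon}\sigma,\qquad
g=\frac\epsilon{\sqrt\rho}\sum_{i\le\rho}e_ie_i^\top .
$$

Independently of $\zeta$, let $(a,\iota)$ be $(-2\alpha,0)$ or $(4\alpha,1)$, each with probability $1/2$. Define

$$
G=s\sum_{i\le\rho}\Big[\big(ae_i+\zeta\sqrt{1-a^2}\,e_{\rho+i}\big)e_i^\top
+\iota\zeta\,e_{2\rho+i}e_{\rho+i}^\top\Big].
$$

Then $\mathbb EG=g$. The matrix $G$ has $(1+\iota)\rho\ge r$ nonzero singular values, all equal to $s$. Let $\Pi_G$ project onto its column space. For any choice of SVD,

$$
\mathbb E[\Pi\mid G]=\frac r{(1+\iota)\rho}\Pi_G .
$$

The average of $\Pi_Gg$ over $\zeta$ is $a^2g$. Hence $\mathbb E[\Pi g]=\pi g$ with $\pi=6\alpha^2r/\rho$.

Moreover, $\langle\Pi_Gg,G\rangle=\epsilon s\sqrt\rho\,a$ and $\mathbb E[a/(1+\iota)]=0$. Hence $\mathbb E\langle\Pi g,G\rangle=0$.

Choose $\epsilon$ so that $\pi\epsilon^2=288\epsilon^4/\nu^2$ equals $H^2$. For large $T$, we have $4\alpha\le1$, and (11) holds. In each layer, $\nabla f$ has rank at most $\rho$ and the noise has rank at most $2\rho$. By (1), the problem lies in $\mathcal P_\rho$.

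In both cases $\epsilon^2\ge c\,\Gamma$.

**Bounding $X_t$.** Put $y_i=\langle g,M^{(i)}\rangle$ and $Y_i=\langle\Pi^{(i)}g,G^{(i)}\rangle$, so that $X_t=\eta\sum_{i<t}y_i$. At refresh times, let

$$
\gamma_i=\gamma\pi,\qquad W_i=\langle\Pi^{(i)}g-\pi g,M^{(i-1)}\rangle .
$$

At other times, let $\gamma_i=\gamma$ and $W_i=0$. Then $\mathbb E[W_i\mid\mathcal F_i]=0$, and (2) gives

$$
y_i=\gamma_iy_{i-1}+\beta Y_i+\gamma W_i .
$$

Define $b_i=1+\gamma_{i+1}+\gamma_{i+1}\gamma_{i+2}+\cdots$. These numbers satisfy $b_i=1+\gamma_{i+1}b_{i+1}$ and $b_i\le\min\{1/\beta,4\tau\}$. Summation by parts gives

$$
X_t=\eta\sum_{i<t}b_i(\beta Y_i+\gamma W_i)-\eta\gamma_tb_ty_{t-1}.
$$

The last term has absolute value at most $\epsilon\sigma/L$, since $\|M^{(t-1)}\|\le\sigma$.

The conditional mean $\mathbb E[Y_i\mid\mathcal F_i]$ is at most $H^2$ at refresh times, and equals $\|\Pi^{(i)}g\|^2$ otherwise. So on $\mathcal A$,

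$$
X_t\le5\eta H^2t+\frac{\epsilon\sigma}L+Z_t,\qquad
Z_t=\eta\sum_{i<t}b_i\Big(\beta\big(Y_i-\mathbb E[Y_i\mid\mathcal F_i]\big)+\gamma W_i\Big). \tag{12}
$$

The process $Z_t$ is a martingale, and we now bound its variance. Dropping the projector in (2) gives

$$
\mathbb E\|M^{(i)}\|^2\le\gamma\mathbb E\|M^{(i-1)}\|^2+\beta\epsilon^2+\beta^2\sigma^2 ,
$$

so $\mathbb E\|M^{(i)}\|^2\le\epsilon^2+\beta\sigma^2$. A fresh projector is independent of the past, so $\mathbb EW_i^2\le H^2(\epsilon^2+\beta\sigma^2)$.

Since $W_0=0$, at most $t/\tau$ of the $W_i$ with $i<t$ are nonzero. Using $|Y_i|\le\epsilon\sigma$, $b_i^2\le4\tau/\beta$, $H\le\epsilon$ and (9), we obtain

$$
\mathbb EZ_t^2\le\epsilon^2t\big(10\eta^2\sigma^2+8\eta H^2/L\big)\le c_2\epsilon^2dt,
$$

where $c_2$ depends only on $L,\Delta,\sigma$. Apply Doob's inequality on the ranges $dt\le2^j\Delta$:

$$
\mathbb P\Big[\exists t:\ Z_t>\frac{\Delta+dt}{12}\Big]
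\le\sum_{j\ge0}\mathbb P\Big[\max_{dt\le2^j\Delta}Z_t>\frac{2^j\Delta}{24}\Big]
\le\frac{1152\,c_2\epsilon^2}\Delta .
$$

For large $T$, this is at most $1/5$, and $\epsilon\sigma/L\le\Delta/12$. By (9), $5\eta H^2\le d/12$. So (12) gives the second half of (10).

Both halves hold with probability at least $1-\frac14-\frac1{20}-\frac15=\frac12$. Lemma B.3 completes the proof. ∎

### B.3 Proof of Theorem 4.2

**Cells.** Use one extra layer for each time $t<T$, and let its first column be a cell. If $1\le t\bmod\tau\le\tau/2$, kick this cell at time $t$ along the first column of its current $P_l$. This direction is $\mathcal F_t$-measurable, so the noise is centered. These layers receive no other noise.

Lemma B.2 applies until the period ends. This takes $j\ge\tau/2\ge j_0+1/\beta$ steps. By then the norm of the cell exceeds $w$ by at least

$$
v_{j_0}\big(\gamma+\dots+\gamma^{j-j_0}\big).
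$$

While the norm is at least $w$, the gradient of the cell vanishes, and projection cannot increase its momentum. So its later travel is at most $v_{j_0}(\gamma^{j-j_0+1}+\cdots)$. This does not exceed the displayed quantity, because $\gamma^{j-j_0}\le1/e$. The norm therefore stays at least $w$.

For each $t$, at least a third of the times in $[1,t]$ are kick times. Hence the first half of (10) holds.

**First layer.** Let $[A,A']\in\mathbb R^{m\times2\rho}$ be uniformly random with orthonormal columns, where each block has $\rho$ columns. Put $\alpha=4\epsilon/\sigma$ and

$$
U=\alpha A+\sqrt{1-\alpha^2}A',\qquad
g=\frac\epsilon{\sqrt\rho}[A,0],\qquad G=\frac\sigma{4\sqrt\rho}[U,0].
$$

Then $\mathbb E[G\mid A]=g$ and $\|G-g\|\le\sigma/4$.

Let $U'=\sqrt{1-\alpha^2}A-\alpha A'$, so that $A=\alpha U+\sqrt{1-\alpha^2}U'$. The frame $[U,U']$ is also uniform, and the rule sees only $U$. Given $U$ and $\Pi$, we therefore have

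$$
\mathbb EU'=0,\qquad \mathbb EU'U'^\top=\frac\rho{m-\rho}(I-UU^\top).
$$

Since $\|\Pi U\|^2\le r$, it follows that

$$
\mathbb E\|\Pi g\|^2\le\frac{\epsilon^2}\rho\Big(\alpha^2r+\frac{\rho r}{m-\rho}\Big)
\le\frac{48\epsilon^4}{\nu^2}+\frac{2r\epsilon^2}m .
$$

Choose $\epsilon$ so that the right side equals $H^2$. Then $\epsilon^2\ge c\min\{(m/r)\mathcal E,\nu\sqrt{\mathcal E}\}$. Also $\epsilon^2\le\nu H$, so for large $T$ we have $\alpha\le1$ and $\epsilon^2\le L\Delta$, uniformly in $m$.

Fix an $A$ with $\mathbb E[\|\Pi g\|^2\mid A]\le H^2$. At refresh times, use independent copies of $G-g$, given this $A$, as the first-layer noise. At other times, use none.

Every layer of $\nabla f$ and of the noise has rank at most $\rho$. At each time, at most one layer has noise. That layer is known in advance, and its noise has norm at most $\sigma/2$. So the problem lies in $\mathcal P_\rho$ and satisfies the noise condition of Theorem 3.7.

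**Bounding $X_t$.** Put $q_i=\|\Pi^{(i)}g\|$. By (2),

$$
\langle g,M^{(j)}\rangle\le q_j\|M^{(j)}\|
\le q_j\,\beta\sum_{i\le j}\gamma^{j-i}\big(q_i+\sigma\mathbf 1\{\tau\text{ divides }i\}\big).
$$

Sum over $j<t$. By Young's convolution inequality, the terms with $q_jq_i$ total at most $\sum_{j<t}q_j^2$. In the terms with $\sigma$, the weights $\beta\gamma^{j-i}$ sum to at most one as $j$ runs over a period, because each lag occurs at most once. So on $\mathcal A$, by Cauchy–Schwarz,

$$
X_t\le\eta\sum_{j<t}q_j^2+\eta\sigma\sum_{k<\lceil t/\tau\rceil}q_{k\tau}
\le4\eta H^2t+2\eta\sigma H\Big(\frac t\tau+1\Big).
$$

Using $\sigma/\tau\le\sqrt{\mathcal E}$ and (9), this is at most $0.11\,dt+2\sigma H/L$. For large $T$, the second half of (10) follows, and Lemma B.3 proves the bound.

**GoLore.** Here $\mathbb E\|\Pi g\|^2=(r/m)\epsilon^2$ for every $g$. Take $g=\epsilon e_1e_1^\top$ with $\epsilon^2=\min\{mH^2/r,\ L\Delta\}$, and use no first-layer noise. The same argument applies. ∎

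## C Limitations

Like the theorem of [3], our results concern momentum SGD and not Adam. We report no experiments.

The lower bounds cover constant step sizes $\eta\le\beta/L$ and large $T$, and the dimension of the hard problems grows with $T$. Theorem 4.2 also needs long periods and noise that adapts to the current subspace. Assumption 3.2 permits such noise, but we do not claim optimality over all rules under i.i.d. noise. We have not proved a matching lower bound for Theorem 3.7.

## References

1. J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar, Y. Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
2. Y. He, P. Li, Y. Hu, C. Chen, K. Yuan. Subspace optimization for large language models with convergence guarantees. ICML, 2025. arXiv:2410.11289.
3. H. Zhang, J. Yin, G. Wang, Z. Liu, L. F. Yang, T. Zhang, A. Shrivastava, V. Braverman. Breaking the frozen subspace: Importance sampling for low-rank optimization in LLM pretraining. arXiv:2502.05790.
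4. T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. Technometrics, 1995.
5. H. Bai, D. Yu, X. Zhao, S. Yang, Y. Wang, L. Zhang. DRAM: Memory-efficient Muon via rank reallocation in principal-random subspaces. arXiv:2611.28595.
6. H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.
7. M. Haroush, D. Soudry. PLUMAGE: Probabilistic low-rank unbiased min-variance gradient estimator for efficient large model training. arXiv:2505.18313.
8. S. Yang, H. Tao, D. Yu, H. Bai, W. Jiang, S. Gao, P. Bu, L. Zhang. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844.
9. PreFira: Historical prescaling for subspace optimization. arXiv:2612.27732.
10. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
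11. Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020. arXiv:1910.01845.
12. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel Journal of Mathematics, 1986.
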